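\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[numbers,sort,compress]{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\tf}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Mh}{\hat M}
\newcommand{\im}{\mathrm{i}}
\newcommand{\rn}[1]{\|#1\|_{2,\infty}}
\newcommand{\Ein}{\tf E_{\mathrm{in}}}
\newcommand{\Eout}{\tf E_{\mathrm{out}}}

\title{Data versus Peak-to-Peak Gain:\\ Learning to Stabilize under Row-Sum Bounded Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

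\begin{document}
\maketitle

\begin{abstract}
We study state-feedback control of a time-invariant plant with $n$ states, and polynomially many inputs, whose model is known only up to an error $\eps$ in the $\ell_\infty$-induced (maximum row sum) norm. We assume that each plant in this ball could be given peak-to-peak gain at most $\beta$ by linear feedback if it were known. The error may be dense and far beyond the robustness margin, and every mode may be unstable. For fixed $\eps$ and $\beta$ and any integer $1\le k\le\log n$, we show that $n^{1/k}\,\mathrm{polylog}(n)$ randomized one-step experiments, with chosen state and input and polynomially small relative noise, yield with high probability a periodic linear controller of gain $e^{O(k)}$. Polylogarithmically many experiments therefore suffice for stabilization, although identifying the plant can require $\Omega(n)$. For linear controllers this tradeoff is optimal in the worst case: for an explicit ball with $\eps\geq 64$, the best gain obtainable from $q$ experiments is $\eps^{\Theta(\log n/\log q)}$ when $\mathrm{polylog}(n)\le q\le\sqrt n$. If the nominal model has bounded norm and a bound on the disturbance is known, stabilization is also possible along a single trajectory, in $O(\log^4 n)$ steps and with peak $\exp(O(\log^4 n))$. The corresponding cost for spectral norm balls is known to be exponential in $n$.
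\end{abstract}

\section{Introduction}
\label{sec:introduction}
When a model is too coarse for any single controller to handle every plant that it allows, the missing information has to come from data. The usual procedure is to identify a better model, bound its error in an induced norm, and then apply robust synthesis \cite{dean2020sample}. For large-scale systems a natural choice of norm is the $\ell_\infty$-induced norm of $\mathcal{L}_1$ control \cite{dahleh1995control}. It bounds the total coupling into each subsystem and the peak excursion of each subsystem, and so keeps its meaning as the system grows.

Matni and Sarma \cite{matni2019robust} supplied the robust synthesis step in this norm. They extended System Level Synthesis (SLS) \cite{wang2019system,anderson2019system} to time-varying operators, and gave an exact convex condition for robust performance against causal perturbations with $\|[\tf\Delta_A\ \tf\Delta_B]\|\le\eps$. When both state and input are regulated, a nominal response $\Phi$ meets their condition at level $\gamma$ if
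\begin{equation}
\|\Phi\|+\gamma\eps\|\Phi\|<\gamma .
\label{eq:ms}
\end{equation}
They close by asking how performance degrades with $\eps$, with a view to combining learning and robust control. At large scale this program meets an obstacle. Condition \eqref{eq:ms} requires $\eps<1$, and reducing the error in a single dense row of an $n$-state model by a constant factor already takes $\Omega(n)$ samples. This leads to the question addressed here: what peak-to-peak gain can be achieved with far fewer samples than states?

Existing answers rely on low-dimensional structure. Sparse plants can be learned from a number of samples polylogarithmic in $n$, given an initial stabilizing controller \cite{ibrahimi2012efficient,fattahi2020efficient}. Plants with few unstable modes can be stabilized by learning only the unstable subspace \cite{hu2022sample,zhang2024learning}. Adaptive versions of SLS \cite{ho2019scalable,yu2023online} avoid full identification for networks of known topology. Work on data informativity and experiment design \cite{vanwaarde2020data,peregudin2026minimal} seeks one controller for all plants consistent with the data, which in our setting can require $n$ samples (Proposition \ref{prop:deterministic}). Without structure, Chen and Hazan \cite{chen2021black} show that every controller, randomized or not, pays a cost $2^{\Omega(n)}$ on some fully actuated plant of bounded spectral norm.

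In this paper, we show that a bound on row sums is by itself enough structure. Our standing assumption is that every plant in the uncertainty ball admits a linear controller of gain at most $\beta$, which is necessary for any uniform guarantee with linear controllers. Treating $\eps$ and $\beta$ as constants, and writing $N$ for the number of states and inputs, our contributions are:
\begin{itemize}
\item A randomized procedure that, for each $k\le\log n$, uses $n^{1/k}\,\mathrm{polylog}(N)$ one-step experiments, with chosen state and input and polynomially small relative noise, and with high probability returns a periodic SLS controller of gain at most $8\beta^2(2+8\eps\beta^2)^{2k}$ (Theorem \ref{thm:main});
\item A version that needs no resets: given a nominal model of bounded norm and a known bound on an adversarial disturbance, it stabilizes the plant with high probability in $O(\log^4N)$ steps and with peak $\exp(O(\log^4N))$ (Theorem \ref{thm:trajectory});
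\item A matching lower bound for linear controllers: on an explicit ball with $\eps\ge64$, the optimal gain after $q$ experiments is $\eps^{\Theta(\log n/\log q)}$ for $\mathrm{polylog}(n)\le q\le\sqrt n$ (Corollary \ref{cor:tradeoff}). On the same ball, a deterministic procedure needs $n$ experiments to find a stabilizing linear controller, and no adaptive controller has a peak independent of $n$.
\end{itemize}
To our knowledge, these are the first stabilization guarantees with sample complexity sublinear in $n$ that allow both dense uncertainty and arbitrarily many unstable modes.

The procedure never makes the model mismatch small in norm. It makes the $k$th power of the mismatch operator small, by training each factor on random signals produced by the factors before it. Several ingredients are borrowed. Alternating no-regret model fitting with optimal control, and training a time-varying policy one step at a time, are ideas of Ross and Bagnell \cite{ross2012agnostic,ross2010efficient}. The model update is the exponentiated gradient method \cite{kivinen1997exponentiated}. Geometrically growing probes, and Gaussian conditioning in lower bounds, appear in \cite{chen2021black}. SLS contributes convexity: in any one round some row of the model may be badly wrong, but the \emph{average} of the system responses designed over all rounds is accurate in every row at once.

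Section \ref{sec:notation} fixes notation and the data model. Section \ref{sec:certificate} gives a stability certificate for averaged responses, and Section \ref{sec:learning} shows how to meet it from data. Section \ref{sec:trajectory} treats a single trajectory, Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:distributed} adds locality constraints. Section \ref{sec:conclusion} discusses what remains open.

\section{Notation and Preliminaries}
\label{sec:notation}
Bold letters denote signals and operators. We write $\|\cdot\|$ for the $\ell_\infty$ norm of a vector or signal, and for the induced norm of a matrix or operator, which is its largest absolute row sum. The $i$th row of $X$ is $[X]_i$, and $|v|_i$ is the absolute value of the $i$th entry of $v$. We set $\rn{X}=\max_i\|[X]_i\|_2$. If $X$ has $p$ columns, then
\begin{equation}
\rn{YX}\le\|Y\|\,\rn{X},\qquad \rn{X}\le\|X\|\le\sqrt p\,\rn{X}.
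\label{eq:norms}
\end{equation}
Logarithms are natural.

The plant is
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,
\label{eq:plant}
\end{equation}
with $x_t\in\R^n$ and $u_t\in\R^m$. We let $N=n+m$, $z_t=(x_t,u_t)$, $M=[A\ B]$ and $J=[I\ 0]$, so that $x_t=Jz_t$. The matrix $M$ is fixed and unknown, and lies in the known ball
\[
\U=\{M:\ \|M-M_0\|\le\eps\}.
\]
A \emph{linear controller} is a law $u_t=\sum_{\tau\le t}K_{t,\tau}x_\tau$. Its \emph{gain} is the induced norm of the closed loop map $\tf w\mapsto\tf z$.

A \emph{system response} for $M$ is a sequence $\Phi=(\Phi_a)_{a\ge0}$ of $N\times n$ matrices satisfying the SLS achievability constraints
\begin{equation}
J\Phi_0=I,\qquad J\Phi_{a+1}=M\Phi_a\quad(a\ge0).
\label{eq:achievable}
\end{equation}
It describes the closed loop $z_t=\sum_a\Phi_aw_{t-1-a}$, whose gain is $\|\Phi\|:=\|[\Phi_0\ \Phi_1\ \cdots]\|\geq1$.

\begin{assumption}\label{as:beta}
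Every $M\in\U$ has a system response with $\|\Phi\|\le\beta$, where $\beta$ is known.
\end{assumption}

\begin{remark}
If each $M\in\U$ admits some linear controller of gain at most $\beta$, possibly time-varying, then Assumption \ref{as:beta} holds. This is the averaging argument of \cite{shamma1991time}. The average of the closed loop responses to impulses at times $0,\dots,S-1$ satisfies \eqref{eq:achievable}, and its first $h$ terms have joint norm at most $\beta(S+h)/S$. Any limit point as $S\to\infty$ is the required response.
\end{remark}

\begin{lemma}\label{lem:decay}
Let Assumption \ref{as:beta} hold and set $\lambda=1-1/(2\beta)$. Then every $M\in\U$ has a system response with
\begin{equation}
\|\Phi_a\|\le2\beta\lambda^a\qquad(a\geq0).
\label{eq:decay}
\end{equation}
\end{lemma}
\begin{proof}
In terms of $\Phi(\zeta)=\sum_a\Phi_a\zeta^a$, constraint \eqref{eq:achievable} reads $(J-\zeta M)\Phi(\zeta)=I$. Take a solution with $\|\Phi\|\le\beta$. Then $(\lambda J-\zeta M)\Phi=I-(1-\lambda)J\Phi$ and $\|(1-\lambda)J\Phi\|\le1/2$. Hence the power series $\Theta=\lambda\Phi\,(I-(1-\lambda)J\Phi)^{-1}$ satisfies $\|\Theta\|\le2\beta$ and $(\lambda J-\zeta M)\Theta(\zeta)=\lambda I$. The response $\Theta(\lambda\zeta)$ has the stated properties.
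\end{proof}

For a model $\Mh\in\U$ and a horizon $d$, we write $\Phi_0(\Mh),\dots,\Phi_d(\Mh)$ for a fixed choice of matrices satisfying \eqref{eq:achievable} for $\Mh$, and \eqref{eq:decay}, up to index $d$. Finding them is a linear program.

In an \emph{experiment}, the learner chooses $z\in\R^N$ and observes a vector $y$ with
\[
\|y-Mz\|\le\nu\|z\|.
\]
This corresponds to running one step of \eqref{eq:plant} from a state and input whose amplitude is $1/\nu$ times the disturbance bound. The learner may be adaptive and randomized. The noise may depend arbitrarily on the past, including the random numbers that the learner has already drawn.

\section{Stability of Averaged System Responses}
\label{sec:certificate}
We use the time-varying SLS implementation of \cite{matni2019robust}. For each time $s\ge0$, let $\Psi^{s}_0,\dots,\Psi^{s}_{d-1}$ be $N\times n$ matrices with $J\Psi^s_0=I$, and put $\Psi^s_d=0$. We call $\Psi^s$ the $s$th \emph{column} of the controller
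\begin{equation}
\hat w_t=x_t-\sum_{a=1}^{d-1}J\Psi_a^{t-a}\hat w_{t-a},\qquad
u_t=[0\ I]\sum_{a=0}^{d-1}\Psi_a^{t-a}\hat w_{t-a}.
\label{eq:controller}
\end{equation}
Here and below, terms with a negative time index are zero. Define operators $\tf\Psi$ and $\tf E$ by $(\tf E\tf v)_0=0$ and
\begin{equation}
(\tf\Psi\tf v)_t=\sum_{a<d}\Psi^{t-a}_av_{t-a},\qquad
(\tf E\tf v)_{t+1}=\sum_{a<d}E^{t-a}_av_{t-a},\qquad
E^s_a=M\Psi^s_a-J\Psi^s_{a+1}.
\label{eq:E}
\end{equation}
Equations \eqref{eq:controller} say that $\tf z=\tf\Psi\hat{\tf w}$. Substituting in \eqref{eq:plant} gives $\hat w_{t+1}=w_t+(\tf E\hat{\tf w})_{t+1}$. With $\tf S_+$ the right shift, we obtain the closed loop formula of \cite[Theorem 3.5]{matni2019robust},
\begin{equation}
\tf z=\tf\Psi(I-\tf E)^{-1}\tf S_+\tf w .
\label{eq:closed-loop}
\end{equation}
Bounded sensor and actuator errors act as bounded additions to $\tf w$, so the loop is internally stable whenever $(I-\tf E)^{-1}$ is bounded.

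Each of our columns will be an average of nominal designs,
\begin{equation}
\Psi^s_a=\frac1T\sum_{r=1}^T\Phi_a(\Mh_r)\qquad(a<d),
\label{eq:average}
\end{equation}
for models $\Mh_r\in\U$ that depend on $s$. By \eqref{eq:achievable},
\begin{equation}
E^s_a=\frac1T\sum_{r=1}^T(M-\Mh_r)\Phi_a(\Mh_r)+\frac{1_{\{a=d-1\}}}{T}\sum_{r=1}^TJ\Phi_d(\Mh_r).
\label{eq:E-average}
\end{equation}
Provided $2\beta\lambda^d\le1$, summing \eqref{eq:decay} over $a$ shows that for any choice of models
\begin{equation}
\|\tf\Psi\|\le b:=4\beta^2,\qquad\|\tf E\|\le\Gamma:=2+2\eps b=2+8\eps\beta^2 .
\label{eq:apriori}
\end{equation}
A small gain argument would need $\|\tf E\|<1$. The next proposition asks only that a power of a finite section of $\tf E$ be small.

\begin{proposition}\label{prop:certificate}
Let $k\geq1$. Suppose that the columns are periodic with period $P=2kd$ and that \eqref{eq:apriori} holds. Let $E_\circ\in\R^{nP\times nP}$ be the restriction of $\tf E$ to the times $0,\dots,P-1$. If
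\begin{equation}
(2k+1)\,\Gamma^k\,\|E_\circ^k\|\le\tfrac12,
\label{eq:certificate}
\end{equation}
then the controller \eqref{eq:controller} is internally stabilizing and has gain at most $2b\Gamma^{2k}$.
\end{proposition}
\begin{proof}
Write $\tf E=\Ein+\Eout$, where $\Ein=\mathrm{blkdiag}(E_\circ,E_\circ,\dots)$ and $\Eout$ contains the entries that lead from one period to the next. Both are obtained by deleting entries of $\tf E$, so both have norm at most $\Gamma$. Each of them advances time by at least $1$ and at most $d$. Crossing two period boundaries takes more than $P=2kd$ steps, so a product of $2k$ factors vanishes if two of them are $\Eout$. Therefore
\[
\tf E^{2k}=\Ein^{2k}+\sum_{j=0}^{2k-1}\Ein^{\,j}\,\Eout\,\Ein^{2k-1-j}.
\]
Each of these $2k+1$ terms contains the factor $\Ein^k$, so $\|\tf E^{2k}\|\le1/2$ by \eqref{eq:certificate}. The Neumann series gives $\|(I-\tf E)^{-1}\|\le2\sum_{j<2k}\Gamma^j\le2\Gamma^{2k}$, and \eqref{eq:closed-loop} completes the proof.
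\end{proof}

\section{Learning under Model Uncertainty}
\label{sec:learning}
We now show how to meet \eqref{eq:certificate} from few experiments. We first record two standard tools, in a form that applies to all rows simultaneously.

\subsection{Row-Wise Estimates}

\begin{lemma}\label{lem:regret}
Fix $T$ and $Z>0$. In each round $r=1,\dots,T$, a learner announces $\Mh_r\in\U$ and then receives a finite list $\mathcal D_r$ of pairs $(z,y)\in\R^N\times\R^n$. There is an update rule such that, whenever $\sum_{\mathcal D_r}\|z\|\le Z$ for all $r$, we have for every $M\in\U$ and every row $i$
\[
\sum_{r}\sum_{\mathcal D_r}|y-\Mh_rz|_i\le\sum_r\sum_{\mathcal D_r}|y-Mz|_i+\eps Z\sqrt{2T\log(2N)} .
\]
\end{lemma}
\begin{proof}
The set $\U$ is a product over rows. Each row of $M-M_0$ ranges over the convex hull of the vectors $\eps v^\top$, where $v$ is one of the $2N$ signed coordinate vectors. The loss of row $i$ in round $r$ is convex, with subgradient $h_{r,i}=\sum_{\mathcal D_r}\mathrm{sign}((\Mh_rz-y)_i)\,z$ at $[\Mh_r]_i$, and $\|h_{r,i}\|\le Z$. Take $[\Mh_r-M_0]_i=\eps\sum_vp_{r,i}(v)v^\top$ with probabilities
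\[
p_{r,i}(v)\propto\exp\Big(-\frac1Z\sqrt{\frac{2\log(2N)}{T}}\ \sum_{r'<r}v^\top h_{r',i}\Big).
\]
Exponential weights over $2N$ experts with losses in $[-Z,Z]$ has regret at most $Z\sqrt{2T\log(2N)}$ on every loss sequence \cite[Theorem 2.2]{cesa2006prediction}. By convexity, the regret of row $i$ is at most $\eps$ times this quantity.
\end{proof}

\begin{lemma}\label{lem:gauss}
For $r=1,\dots,T$, let $D_r$ be a matrix with $n$ rows that is determined before round $r$ and satisfies $\rn{D_r}\le\kappa$. Let $g_r$ be a standard Gaussian vector drawn in round $r$ independently of the past. For any $\Lambda>0$, with probability at least $1-ne^{-\Lambda^2/2}$,
\[
\Big\|\frac1T\sum_rD_r\Big\|_{2,\infty}\le2\max_i\frac1T\sum_r|D_rg_r|_i+\frac{2\kappa\Lambda}{\sqrt T}.
\]
\end{lemma}
\begin{proof}
Fix $i$ and let $Y_r=|D_rg_r|_i$. Given the past, $Y_r$ has mean $\bar Y_r=\sqrt{2/\pi}\,\|[D_r]_i\|_2$ and second moment at most $\kappa^2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the conditional mean of $e^{c(\bar Y_r-Y_r)}$ is at most $e^{c^2\kappa^2/2}$ for $c>0$. Markov's inequality with $c=\Lambda/(\kappa\sqrt T)$ gives $\sum_r(\bar Y_r-Y_r)\le\kappa\Lambda\sqrt T$, except with probability $e^{-\Lambda^2/2}$. Now use $\sqrt{\pi/2}\le2$, the triangle inequality, and a union bound over $i$.
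\end{proof}

\subsection{Sufficient Conditions}

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:beta} hold, let $k\ge1$ be an integer, and let $\delta\in(0,1)$. Put $\Gamma=2+8\eps\beta^2$ and $\ell=\log(kN\beta\Gamma/\delta)$. There is a universal constant $C$ such that, if the noise level satisfies
\[
\nu\le\big(Ck\beta^4\ell^2(18\Gamma^2)^k\sqrt n\big)^{-1},
\]
then there is a randomized learner with the following properties. It performs at most
\[
C\,n^{1/k}\,k^5\beta^5\Gamma^4\ell^7
\]
experiments. For every $M\in\U$, with probability at least $1-\delta$, it returns a periodic linear controller \eqref{eq:controller} that is internally stabilizing and has gain at most $8\beta^2\Gamma^{2k}$.
\end{theorem}

\begin{proof}
\emph{Parameters.} Let $d$ be the least positive integer with $36\beta\Gamma\sqrt{nd}\,\lambda^d\le1$, and set
\[
P=2kd,\qquad\theta=\frac{(nd)^{-1/(2k)}}{9\Gamma},\qquad T=\Big\lceil\Big(\frac{16\Gamma kd\Lambda^2}{\theta}\Big)^2\Big\rceil .
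\]
Here $\Lambda$ is the least positive integer such that $\Lambda^2\ge2\log(2N)$ and $3knP^2Te^{-\Lambda^2/2}\le\delta$. Then $d=O(\beta\ell)$, $\Lambda^2=O(\ell)$, and $2\beta\lambda^d\le\theta/2$. Since $(2\Gamma/\theta)^k=(18\Gamma^2)^k\sqrt{nd}$, for $C$ large enough the hypothesis on $\nu$ gives
\begin{equation}
\mu:=\nu b\Big(\frac{2\Gamma}{\theta}\Big)^{k-1}\le\frac{\theta}{24\Gamma kd\Lambda}\le1 .
\label{eq:mu}
\end{equation}
For $0\le j\le k$ and $0\le s<P$, let $V^j_s\in\R^{n\times nP}$ be the block row of $(E_\circ/\theta)^j$ belonging to time $s$. As $\tf E$ is strictly causal, $V_s^j$ involves only the columns $\Psi^0,\dots,\Psi^{s-1}$.

\emph{The procedure.} The columns are chosen in stages $s=0,\dots,P-1$. Stage $s$ starts a new copy of the learner of Lemma \ref{lem:regret} with $Z=2kb\Lambda$. Its round $r$ has two steps.
\begin{enumerate}
\item Draw a standard Gaussian $g_r\in\R^{nP}$, viewed as a signal. Apply $E_\circ/\theta$ to it $k-1$ times in succession, on the times $0,\dots,s$. By \eqref{eq:E}, $(\tf E\tf v)_{t+1}$ equals $M(\tf\Psi\tf v)_t$ minus a known vector, so each application takes at most $P$ experiments. For $0\le j<k$, let $\tilde v^j$ be the computed value at time $s$ after $j$ applications. It is a noisy version of $V^j_sg_r$.
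\item For each $j<k$ and $a<d$, perform the experiment $z=\Phi_a(\Mh_r)\tilde v^j$. Pass these $kd$ pairs $(z,y)$ to the learner as $\mathcal D_r$.
\end{enumerate}
After $T$ rounds, define $\Psi^s$ by \eqref{eq:average}. After the last stage, extend the columns periodically. The number of experiments is at most $PT(kP+kd)=O(k^5d^5\Gamma^4\Lambda^4n^{1/k})$, as claimed.

\emph{The invariant.} Call stage $s$ \emph{successful} if
\begin{equation}
\rn{E^s_aV^j_s}\le\frac{\theta}{2d}+\frac\theta2\,1_{\{a=d-1\}}\qquad\text{for all }j<k,\ a<d.
\label{eq:success}
\end{equation}
We have $\rn{V^0_t}=1$, $V^{j+1}_0=0$, and $V^{j+1}_{t+1}=\theta^{-1}\sum_{a<d}E^{t-a}_aV^j_{t-a}$. Hence if the stages before $s$ are successful, then
\begin{equation}
\rn{V^j_t}\le1\qquad\text{for all }j\le k,\ t\le s.
\label{eq:invariant}
\end{equation}
We condition on a history in which this is so, and bound the probability that stage $s$ fails.

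By \eqref{eq:invariant}, except with probability $2knPTe^{-\Lambda^2/2}$, we have $\|V^j_tg_r\|\le\Lambda$ for all $j<k$, $t\le s$ and $r\le T$. Consider a round on this event. Let $\rho_j$ be the norm of the error in the computed signal after $j$ applications in step 1. Then $\rho_0=0$, and by \eqref{eq:apriori} and $\nu b\le\Gamma$,
\[
\rho_{j+1}\le\theta^{-1}\big(\Gamma\rho_j+\nu b(\Lambda+\rho_j)\big)\le(2\Gamma/\theta)\rho_j+\nu b\Lambda/\theta .
\]
Thus $\rho_j\le\nu b\Lambda(2\Gamma/\theta)^j\le\mu\Lambda$ for $j<k$. In particular $\|\tilde v^j\|\le2\Lambda$, and so $\sum_{\mathcal D_r}\|z\|\le Z$.

The true plant has loss at most $\nu Z$ per row and round. Lemma \ref{lem:regret} and the triangle inequality therefore give, for every $i$,
\[
\frac1T\sum_r\sum_{\mathcal D_r}|(M-\Mh_r)z|_i\le2\nu Z+\frac{\eps Z\Lambda}{\sqrt T}\le2\Gamma k\Lambda\mu+\frac{\Gamma k\Lambda^2}{\sqrt T}.
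\]
Fix $j<k$ and $a<d$, and let $D_r=(M-\Mh_r)\Phi_a(\Mh_r)V^j_s$. Keep only the corresponding pair in each $\mathcal D_r$. Replacing $\tilde v^j$ by $V^j_sg_r$ changes each term by at most $\Gamma\mu\Lambda$, so
\[
\max_i\frac1T\sum_r|D_rg_r|_i\le3\Gamma k\Lambda\mu+\frac{\Gamma k\Lambda^2}{\sqrt T}.
\]
The matrix $D_r$ is determined before $g_r$ is drawn, and $\rn{D_r}\le\Gamma$ by \eqref{eq:invariant}. Outside a further event of probability $kdne^{-\Lambda^2/2}$, Lemma \ref{lem:gauss} gives for all $j$ and $a$
\[
\Big\|\frac1T\sum_rD_r\Big\|_{2,\infty}\le6\Gamma k\Lambda\mu+\frac{4\Gamma k\Lambda^2}{\sqrt T}\le\frac{\theta}{4d}+\frac{\theta}{4d},
\]
where we used \eqref{eq:mu} and the choice of $T$. Together with \eqref{eq:E-average} and $\|J\Phi_d(\Mh_r)\|\le\theta/2$, this is \eqref{eq:success}.

\emph{Conclusion.} Each stage fails with conditional probability at most $3knPTe^{-\Lambda^2/2}$, so all stages succeed with probability at least $1-\delta$. In that case \eqref{eq:invariant} with $j=k$ gives $\rn{E_\circ^k}\le\theta^k$. By \eqref{eq:norms},
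\[
(2k+1)\Gamma^k\|E_\circ^k\|\le(2k+1)\Gamma^k\sqrt{2knd}\;\theta^k=(2k+1)\sqrt{2k}\;9^{-k}\le\tfrac12 .
\]
Proposition \ref{prop:certificate} completes the proof.
\end{proof}

\begin{remark}
Fix $\eps$, $\beta$ and $\delta$, and let $m$ be polynomial in $n$. Taking $k$ constant shows that any positive power of $n$ is enough experiments for a gain independent of $n$. Taking $k=\lceil\log n/\log\log n\rceil$ shows that polylogarithmically many experiments give gain $n^{o(1)}$. Apart from matrix arithmetic, each round requires one nominal SLS linear program.
\end{remark}

\section{Learning along a Single Trajectory}
\label{sec:trajectory}
Theorem \ref{thm:main} lets the learner set the state. We now remove this ability. The controller sees one trajectory of \eqref{eq:plant} with $\|w_t\|\le W$, where $W>0$ is known and $w_t$ may depend arbitrarily on the past. Two new difficulties arise: only reachable states can be tested, and the plant drifts away from the trajectory on which we wish to test the model.

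\begin{theorem}\label{thm:trajectory}
Let $d\ge1$ and $\theta\in[1/N,1/2]$ be such that every $M\in\U$ has a system response with
\begin{equation}
\|\Phi_a\|\le2\beta\quad(a\le d),\qquad\|J\Phi_d\|\le\theta/4 .
\label{eq:horizon}
\end{equation}
Let $L=\max\{1,\|M_0\|+\eps\}$, $\delta\in(0,1/2]$ and $\ell=\log(N/\delta)$. There are a constant $C$, depending only on $(L,\beta,d)$, and a randomized causal controller such that, for every $M\in\U$ and every disturbance as above, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item After at most $C\theta^{-2}\ell^4$ steps, the controller switches to a stabilizing periodic linear law of gain at most $C^{1+\log N/\log(1/\theta)}$.
\item At all times, $\|z_t\|\le W\exp(C\theta^{-2}\ell^4)$.
\end{enumerate}
Under Assumption \ref{as:beta}, hypothesis \eqref{eq:horizon} holds with $\theta=1/2$ and $d=\lceil2\beta\log(16\beta)\rceil$.
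\end{theorem}

\begin{proof}
The last sentence follows from Lemma \ref{lem:decay}. In this proof $\Phi(\Mh)$ denotes a response satisfying \eqref{eq:horizon}, and $C\geq1$ may change from line to line.

For $K\in\R^{dm\times n}$, a \emph{block with gain $K$} consists of $d$ steps whose stacked inputs are $Kx$, where $x$ is the state at the start of the block. Without disturbances it ends at $F(K)x$, where
\[
F(K)=A^d+\Bc K,\qquad\Bc=[A^{d-1}B\ \cdots\ B],\qquad\|\Bc\|\le L_0:=dL^d .
\]
Let $K(\Mh)$ stack the input rows of $\Phi_0(\Mh),\dots,\Phi_{d-1}(\Mh)$. We will learn gains $K_0,\dots,K_{k-1}$, each an average of such matrices and hence of norm at most $2\beta$. Here $k$ is the least integer with $12L_0\beta\sqrt{dm}\,\theta^{k-1}\le1/2$, so that $k\le C+\log N/\log(1/\theta)\le C\ell$ and $\theta^{-k}\le e^{C\ell}$. Write $F_l=F(K_l)$, let $V_0$ be the empty matrix, and define
\[
V_{l+1}=\big[\,\theta^{-1}F_lV_l\quad \Bc/(2L_0)\,\big].
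\]
Our goal is to ensure
\begin{equation}
\rn{F_lV_l}\le\theta/2\qquad(l<k),
\label{eq:goal}
\end{equation}
which implies $\rn{V_{l+1}}\le1$. For $l=0$ there is nothing to prove, and we take $K_0=K(M_0)$.

\emph{Step 1: \eqref{eq:goal} implies stability.} Let $K_*=K(M)$ and $F_*=F(K_*)=J\Phi_d(M)$, so that $\|F_*\|\le\theta/4$. Telescoping gives
\[
F_{k-1}\cdots F_0=F_*^k+\sum_{l<k}F_{k-1}\cdots F_{l+1}\Bc\,(K_l-K_*)F_*^l .
\]
The matrix $F_{k-1}\cdots F_{l+1}\Bc$ is $2L_0\theta^{k-1-l}$ times a group of $dm$ columns of $V_k$. By \eqref{eq:norms},
\[
\|F_{k-1}\cdots F_0\|\le(\theta/4)^k+8L_0\beta\sqrt{dm}\,\theta^{k-1}\sum_{l<k}4^{-l}\le12L_0\beta\sqrt{dm}\,\theta^{k-1}\le\tfrac12 .
\]
Over at most $k$ blocks with gains of norm at most $2\beta$, started at a state $x$, all signals are bounded by $C^k(\|x\|+\|\tf w\|)$. Cycling through $K_0,\dots,K_{k-1}$ is therefore stabilizing, with gain at most $3C^{2k}$.

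\emph{Step 2: generating test states.} To learn $K_l$ we use $T$ rounds and a new copy of the learner of Lemma \ref{lem:regret}, with $Z=8\beta\Lambda$. The parameters $T$, $\Lambda\ge\sqrt{2\log(2N)}$ and $\nu\in(0,1]$ are fixed in Step 4. Round $r$ has an amplitude $\alpha$, and draws a standard Gaussian $g_r=(g^0,\dots,g^{l-1})$ with $g^j\in\R^{dm}$. It runs blocks with gains $K_0,\dots,K_{l-1}$, adding $\alpha\theta^{j+1}g^j/(2L_0)$ to the inputs of block $j$. It then runs a \emph{test block} with gain $K(\Mh_r)$. In the ideal case of zero initial state and no disturbance, the test block starts at $\alpha\theta^lV_lg_r$.

We work on the event that $\|g_r\|\le\Lambda$ and $\|V_lg_r\|\le\Lambda$ in all rounds. For a suitable $H=C^k$, the ideal trajectory of a round is bounded by $H\Lambda\alpha$, and the actual trajectory started at $x$ differs from it by at most $H(\|x\|+W)$. Give the $h$th round overall the amplitude $\alpha_h=WR^h$, where $R=3H^2\Lambda/(\nu\theta^k)$. If this round starts with $\|x\|+W\le3H\Lambda\alpha_{h-1}$, as the first one does, then its deviation from the ideal is at most $\nu\theta^k\alpha_h$. Its signals are then bounded by $2H\Lambda\alpha_h$, so the next round starts in the same way.

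Let $\xi_0,\dots,\xi_d$ be the states observed in the test block, divided by $\alpha\theta^l$. We have shown that $\|\xi_0-V_lg_r\|\le\nu$. The disturbances $\tilde w_a$ of the test block, scaled in the same way, also satisfy $\|\tilde w_a\|\le\nu$.

\emph{Step 3: fitting the simulation error.} Let $\hat z_a=\Phi_a(\Mh_r)\xi_0$ be the trajectory predicted by the model, and let $\eta_{r,a}=\xi_a-J\hat z_a$, so that $\eta_{r,0}=0$. Pass to the learner the pairs
\[
(z,y)=(2L)^{-a}(\hat z_a,\xi_{a+1}),\qquad a<d,
\]
which satisfy $\sum\|z\|\le Z$. The actual and predicted inputs agree in the test block, so
\[
\xi_{a+1}-\Mh_r\hat z_a=\eta_{r,a+1},\qquad\xi_{a+1}-M\hat z_a=A\eta_{r,a}+\tilde w_a .
\]
The largest cumulative loss of any row of the learner is thus $S=\max_i\sum_r\sum_{a<d}(2L)^{-a}|\eta_{r,a+1}|_i$. Because $A$ is the same in every round, row $i$ of the true plant has cumulative loss at most
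\[
\sum_j|A_{ij}|\sum_r\sum_{1\le a<d}(2L)^{-a}|\eta_{r,a}|_j+2\nu T\le\frac S2+2\nu T .
\]
Lemma \ref{lem:regret} now gives $S\le4\nu T+2\eps Z\Lambda\sqrt T$. In particular $\frac1T\sum_r|\eta_{r,d}|_i\le C(\nu+\Lambda^2/\sqrt T)$ for every $i$.

\emph{Step 4: averaging.} Suppose that \eqref{eq:goal} holds for the indices below $l$, and put
\[
D_r=\big(F(K(\Mh_r))-J\Phi_d(\Mh_r)\big)V_l .
\]
This matrix is determined before round $r$, and $\rn{D_r}\le C$. By Step 2, $\|\eta_{r,d}-D_rg_r\|\le C\nu$. Outside the exceptional event of Lemma \ref{lem:gauss}, Step 3 therefore yields
\[
\Big\|\frac1T\sum_rD_r\Big\|_{2,\infty}\le C_1\Big(\nu+\frac{\Lambda^2}{\sqrt T}\Big),
\]
where $C_1\ge1$ depends only on $(L,\beta,d)$. Choose $\nu=\theta/(8C_1)$ and $T=\lceil(8C_1\Lambda^2/\theta)^2\rceil$, so that the right side is at most $\theta/4$. Set $K_l=\frac1T\sum_rK(\Mh_r)$. Since $F$ is affine,
\[
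F_lV_l=\frac1T\sum_rD_r+\frac1T\sum_rJ\Phi_d(\Mh_r)V_l,
\]
and \eqref{eq:goal} follows from \eqref{eq:horizon}.

Summed over $l$, the exceptional events have probability at most $Ck^2TNe^{-\Lambda^2/2}$. As $\theta\ge1/N$, this is at most $\delta$ when $\Lambda^2$ is a large enough multiple of $\ell$. Learning takes at most $k^2dT\le C\theta^{-2}\ell^4$ steps. There are at most $kT\le C\theta^{-2}\ell^3$ rounds, and $\log R\le C\ell$. This gives the bound on $\|z_t\|$ during learning, and Step 1 extends it to all later times.
\end{proof}

\begin{remark}
The constant $C$ is exponential in $d$, whereas the number of experiments in Theorem \ref{thm:main} is polynomial in $\beta$ and $\eps$. If every plant in $\U$ has a response of norm at most $\beta$ that vanishes after $d$ steps, then any $\theta$ in the stated range is allowed. For $2k\le\log_2N$, the choice $\theta=N^{-1/(2k)}$ gives gain $C^{2k+1}$ from one trajectory of length $CN^{1/k}\ell^4$, at the price of a larger learning transient.
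\end{remark}

\section{Necessary Conditions}
\label{sec:lower}
All of our lower bounds hold for one family. Let $\U_n$ be the ball of radius $\eps$ around
\[
M_0=[\,0\quad2\eps I\,],\qquad m=n .
\]
Each of its members has $\|A\|\le\eps$ and $\|B^{-1}\|\le1/\eps$. The law $u=-B^{-1}Ax$ then has gain $1$, so Assumption \ref{as:beta} holds with $\beta=1$.

We use two facts. First, fix a linear controller and $B=2\eps I$, and let $w_0$ be the only nonzero disturbance. By induction on $t$,
\begin{equation}
x_{t+1}=X_t(A)w_0,\qquad X_t(A)=A^t+(\text{terms of degree less than $t$ in the entries of }A),
\label{eq:monic}
\end{equation}
and the gain is at least $\|X_t(A)\|$. Second, if $p$ is a monic complex polynomial of degree $h\geq1$, then the set $\{|p|\le\rho^h\}$ has logarithmic capacity $\rho$. It therefore meets the real line in a set of length at most $4\rho$ and, when $\rho<1$, the unit circle in a set of length at most $4\arcsin\rho$ \cite[Theorems 5.2.5 and 5.3.2]{ransford1995potential}.

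\subsection{The Tradeoff between Data and Gain}

\begin{theorem}\label{thm:lower}
There is a universal constant $C_0$ with the following property. Let $q,k\ge1$ and $s=\lceil C_0(q+\log n)\rceil$, and suppose that $2s^k\le n$. For every randomized adaptive learner that performs $q$ noise-free experiments and returns a linear controller, there is $M\in\U_n$ on which the gain is at least $(\eps/32)^k$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
Arrange at most $2s^k$ of the states as a complete $s$-ary tree of depth $k$, and let $B=2\eps I$. For each internal node $i$, let row $i$ of $A$ be supported on the children of $i$, where it equals $\frac{\eps}{2s}g_i^\top$. The $g_i\in\R^s$ are independent standard Gaussians, and all other rows of $A$ are zero. We have $M\in\U_n$ if $\|g_i\|_2^2\le4s$ for all $i$, and for large $C_0$ this fails with probability at most $1/12$. Extend the learner arbitrarily to data that no member of $\U_n$ could produce.

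Condition on the random seed of the learner and on the data, which fixes the controller. Each experiment reveals one linear functional of each $g_i$, chosen as a function of the earlier data. By induction on the experiments, the $g_i$ remain independent Gaussians, with covariances $Q_i$ that are orthogonal projections of corank at most $q$. So $A$ has the law of $\bar A+G$, where $\bar A$ is fixed and $G$ has the tree pattern with rows $\frac{\eps}{2s}(Q_ih_i)^\top$, for independent standard Gaussians $h_i$. Note that
\[
\|Q_ih_i\|_1\ge\|h_i\|_1-\sqrt s\,\|(I-Q_i)h_i\|_2 .
\]
For large $C_0$, Gaussian concentration gives $\|h_i\|_1\ge3s/4$ and $\|(I-Q_i)h_i\|_2\le\sqrt s/4$ for all $i$, except with probability $1/12$. On this event every internal row of $G$ has absolute sum at least $\eps/4$.

Let $G'$ be an independent copy of $G$, and let $\phi$ be independent and uniform on $[0,2\pi)$. Then $A_\phi=\bar A+G\cos\phi+G'\sin\phi$ also has the conditional law of $A$. Fix $G$ in the event above, and fix $G'$. By \eqref{eq:monic}, $X_k(A_\phi)$ is a trigonometric polynomial of degree $k$ in $\phi$, and its coefficient of $e^{\im k\phi}$ is $2^{-k}(G-\im G')^k$. The entry of $(G-\im G')^k$ in the row of the root and the column of a leaf is the product of the entries along the unique path between them. Summing over leaves, the root row of this coefficient has absolute sum $p_0\ge(\eps/8)^k$.

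Choose a complex vector $v$ with unimodular entries whose product with that row is $p_0$, and let $f(\phi)$ be the root entry of $X_k(A_\phi)v$. The gain on $A_\phi$ is at least $|f(\phi)|$. Moreover $e^{\im k\phi}f(\phi)/p_0$ is a monic polynomial of degree $2k$ in $e^{\im\phi}$. The capacity bound with $\rho=1/2$ shows that $|f(\phi)|>4^{-k}p_0\ge(\eps/32)^k$ with probability at least $2/3$ over $\phi$.

Over the plant and the seed together, the probability that $M\in\U_n$ and the gain is at least $(\eps/32)^k$ is thus at least $2/3-1/12-1/12=1/2$. Some fixed $M\in\U_n$ attains at least this probability.
\end{proof}

Let $\gamma_\star(n,q)$ be the infimum of the gains that a learner with $q$ noise-free experiments, returning a linear controller, can guarantee with probability at least $3/4$ on every $M\in\U_n$.

\begin{corollary}\label{cor:tradeoff}
Let $\eps\ge64$. For all $n\geq n_0(\eps)$ and all $q$ with $(\log n)^{25}\le q\le\sqrt n$,
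\[
\eps^{\frac1{24}\frac{\log n}{\log q}}\ \le\ \gamma_\star(n,q)\ \le\ \eps^{11\frac{\log n}{\log q}} .
\]
\end{corollary}
\begin{proof}
Let $r=\log n/\log q\ge2$. Apply Theorem \ref{thm:main} with $\beta=1$, $\delta=1/4$ and $k=\lceil2r\rceil$. It uses $O_\eps(\sqrt q\log^{12}n)\le q$ experiments. Since $\Gamma\le\eps^2$, the gain is at most $\eps^{4k+1}\le\eps^{11r}$. In Theorem \ref{thm:lower} we have $s\le q^{3/2}$ for large $n$, so $k=\lfloor\log(n/2)/\log s\rfloor$ is at least $\max\{1,r/4\}$. Finally, $\eps/32\ge\eps^{1/6}$.
\end{proof}

\begin{remark}
Take $k=1$ in the proof of Theorem \ref{thm:lower}. Since $G$ and $-G$ have the same law, every estimate of $M$ errs by at least $\eps/4$ with probability at least $1/3$ on some member of $\U_n$, unless $q=\Omega(n)$. For $\eps\ge4$, identification followed by condition \eqref{eq:ms} therefore needs $\Omega(n)$ experiments. The difficulty of learning a dense row from one-sided products is also noted in \cite{amsel2025query}.
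\end{remark}

\subsection{Randomization and Transients}
The guarantee of Theorem \ref{thm:main} holds with high probability for each fixed plant. It does not hold for all plants consistent with the data, and the next result shows that it cannot.

\begin{proposition}\label{prop:deterministic}
Let $\eps>2$. Given fewer than $n$ noise-free experiments on $M_0$ and any linear controller, some plant in $\U_n$ is consistent with the data and has infinite gain. Hence a deterministic learner needs $n$ experiments to return a stabilizing linear controller for every plant in $\U_n$.
\end{proposition}
\begin{proof}
Choose $v$ with $\|v\|_1=1$ orthogonal to the state part of every experiment, and let $\sigma=\mathrm{sign}(v)$. The plants with $A=\tau\sigma v^\top$, $B=2\eps I$ and $|\tau|\le\eps$ lie in $\U_n$ and produce the same data. By \eqref{eq:monic}, $v^\top X_t(A)\sigma$ is a monic polynomial of degree $t$ in $\tau$. The set of $\tau$ for which the gain is at most $\gamma$ thus has length at most $4\gamma^{1/t}$ for every $t$, and hence at most $4$. Letting $\gamma\to\infty$, the gain is finite only on a set of length at most $4<2\eps$.
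\end{proof}

For $\eps<1$, the law $u=0$ has gain at most $1/(1-\eps)$ on $\U_n$, in agreement with \eqref{eq:ms}. Beyond this margin, even nonlinear adaptation along a single trajectory cannot keep the peak independent of $n$.

\begin{proposition}\label{prop:transient}
Let $\eps>1$ and $W=1$. There is $c_\eps>0$ such that the following holds for all large $n$. For every randomized causal controller, there are $M\in\U_n$ and a disturbance as in Section \ref{sec:trajectory} for which $\sup_t\|z_t\|\ge c_\eps\sqrt n/\log n$ with probability at least $1/2$.
\end{proposition}
\begin{proof}
Let $h=\lceil\log n/\log\eps\rceil$ and $s=\lfloor n/(h+1)\rfloor$. Let $\sigma_0,\dots,\sigma_h$ be independent random sign vectors supported on disjoint sets of $s$ states. Put $A_t=\frac\eps s\sum_{j<t}\sigma_{j+1}\sigma_j^\top$, and take $A=A_h$ and $B=2\eps I$. Consider the controller in closed loop with the auxiliary system
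\[
x_1=\sigma_0+2\eps u_0,\qquad x_{t+1}=A_tx_t+2\eps u_t\quad(1\le t\le h).
\]
In this system $z_t$ is independent of $\sigma_j$ for $j\ge t$. Let $\tau=\sqrt{2\log(8(h+1)^2)/s}$. By Hoeffding's inequality, with probability at least $1/2$, both $|\sigma_j^\top x_t|$ and $|\sigma_j^\top u_t|$ are at most $s\tau\|z_t\|$ for all $0\le t\le j\le h$. We work on this event.

In the true system let $w_0=\sigma_0$. For $1\le t\le h$ let $w_t=(A_t-A)x_t$ if this vector has norm at most $1$, and in all other cases let $w_t=0$. Suppose that the true trajectory satisfies $\|z_t\|\le Y:=(\eps-1)/(4\eps^2\tau)$ for all $t\le h$. Since $\eps\tau Y\le1$, by induction it coincides with the auxiliary one up to $x_{h+1}$. The numbers $\alpha_t=\sigma_t^\top x_{t+1}/s$ then satisfy $\alpha_0\ge1-2\eps\tau Y$ and $\alpha_t\ge\eps\alpha_{t-1}-2\eps\tau Y$. Hence
\[
\|x_{h+1}\|\ge\alpha_h\ge\eps^h\Big(1-\frac{2\eps^2\tau Y}{\eps-1}\Big)=\frac{\eps^h}{2}\ge\frac n2 .
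\]
The peak is therefore at least $\min\{Y,n/2\}\ge c_\eps\sqrt n/\log n$. Averaging over the $\sigma_j$ gives a fixed plant.
\end{proof}

\section{Large-Scale Distributed Control}
\label{sec:distributed}
In SLS, delay, sparsity and locality requirements are expressed as subspace constraints $\Phi_a\in\mathcal S_a$, which carry over to the implementation \eqref{eq:controller} \cite{anderson2019system}. Such constraints survive averaging, and so they are compatible with our procedure.

\begin{proposition}\label{prop:distributed}
Replace $\U$ by the set of its members for which $M-M_0$ vanishes outside a known pattern. Suppose that each of them has a system response satisfying \eqref{eq:decay} and $\Phi_a\in\mathcal S_a$ for all $a$. Then Theorem \ref{thm:main} holds for this set, and the learned controller satisfies $\Psi^s_a\in\mathcal S_a$ for all $s$ and $a$.
\end{proposition}
\begin{proof}
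In Lemma \ref{lem:regret}, let each row use only the signed coordinate vectors allowed by the pattern, and leave rows with no unknown entry fixed. The models $\Mh_r$ then respect the pattern, and the regret bound still holds. Add the constraints $\Phi_a\in\mathcal S_a$ to the linear program defining $\Phi(\Mh_r)$. They are preserved by \eqref{eq:average}, and the rest of the proof is unchanged.
\end{proof}

The decay \eqref{eq:decay} is assumed here because Lemma \ref{lem:decay} need not preserve sparsity. The update of row $i$ uses only the $i$th entry of each observation and the entries of $z$ allowed by the pattern, so it can be carried out locally. Finally, a learned controller of gain $\gamma$ tolerates any further causal perturbation $[\tf\Delta_A\ \tf\Delta_B]$ of norm less than $1/\gamma$ that appears after learning, by the small gain theorem.

\section{Conclusion and Future Work}
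\label{sec:conclusion}
We studied the uncertainty ball of $\mathcal L_1$ robust SLS, for a constant unknown plant, at radii where robust synthesis is infeasible. When all plants in the ball are uniformly stabilizable, polylogarithmically many randomized experiments of sufficient accuracy yield a stabilizing controller, and any positive power of $n$ yields a gain independent of $n$. For linear controllers, the tradeoff between these two regimes is optimal in the worst case, up to constant factors in the exponent.

Several questions remain. We have not optimized constants or logarithmic powers, and the bounds as stated improve on identification only for very large $n$. The learned controller is periodic, and we do not know whether a time-invariant one can be learned as cheaply. The optimal peak along a single trajectory is known only to lie between $\Omega(\sqrt n/\log n)$ and $\exp(O(\log^4n))$. It is also open whether polylogarithmically many experiments suffice for stabilization when only the true plant, rather than the whole ball, is assumed to have a response of bounded norm.

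\begin{small}
\begin{thebibliography}{99}

\bibitem{amsel2025query}
N.~Amsel, P.~Avi, T.~Chen, F.~Duman Keles, C.~Hegde, C.~Musco, C.~Musco, and D.~Persson.
\newblock Query efficient structured matrix learning.
\newblock \emph{arXiv:2507.19290}, 2025.

\bibitem{anderson2019system}
J.~Anderson, J.~C. Doyle, S.~H. Low, and N.~Matni.
\newblock System level synthesis.
\newblock \emph{Annual Reviews in Control}, 47, 2019.

\bibitem{cesa2006prediction}
N.~Cesa-Bianchi and G.~Lugosi.
\newblock \emph{Prediction, Learning, and Games}.
\newblock Cambridge University Press, 2006.

\bibitem{chen2021black}
X.~Chen and E.~Hazan.
\newblock Black-box control for linear dynamical systems.
\newblock In \emph{Conference on Learning Theory}, 2021. arXiv:2007.06650.

\bibitem{dahleh1995control}
M.~A. Dahleh and I.~J. Diaz-Bobillo.
\newblock \emph{Control of Uncertain Systems: A Linear Programming Approach}.
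\newblock Prentice Hall, 1995.

\bibitem{dean2020sample}
S.~Dean, H.~Mania, N.~Matni, B.~Recht, and S.~Tu.
\newblock On the sample complexity of the linear quadratic regulator.
\newblock \emph{Foundations of Computational Mathematics}, 20, 2020.

\bibitem{fattahi2020efficient}
S.~Fattahi, N.~Matni, and S.~Sojoudi.
\newblock Efficient learning of distributed linear-quadratic control policies.
\newblock \emph{SIAM Journal on Control and Optimization}, 58(5), 2020.

\bibitem{ho2019scalable}
D.~Ho and J.~C. Doyle.
\newblock Scalable robust adaptive control from the system level perspective.
\newblock In \emph{American Control Conference}, 2019. arXiv:1904.00077.

\bibitem{hu2022sample}
Y.~Hu, A.~Wierman, and G.~Qu.
\newblock On the sample complexity of stabilizing LTI systems on a single trajectory.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2202.07187.

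\bibitem{ibrahimi2012efficient}
M.~Ibrahimi, A.~Javanmard, and B.~Van~Roy.
\newblock Efficient reinforcement learning for high dimensional linear quadratic systems.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2012.

\bibitem{kivinen1997exponentiated}
J.~Kivinen and M.~K. Warmuth.
\newblock Exponentiated gradient versus gradient descent for linear predictors.
\newblock \emph{Information and Computation}, 132(1), 1997.

\bibitem{matni2019robust}
N.~Matni and A.~A. Sarma.
\newblock Robust performance guarantees for system level synthesis.
\newblock \emph{arXiv:1909.10092}, 2019.

\bibitem{peregudin2026minimal}
A.~Peregudin and N.~T. Dinh.
\newblock Minimal experiments for robust stabilization: Information, spectral geometry, and duration.
\newblock \emph{arXiv:2610.02187}, 2026.

\bibitem{ransford1995potential}
T.~Ransford.
\newblock \emph{Potential Theory in the Complex Plane}.
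\newblock Cambridge University Press, 1995.

\bibitem{ross2010efficient}
S.~Ross and J.~A. Bagnell.
\newblock Efficient reductions for imitation learning.
\newblock In \emph{International Conference on Artificial Intelligence and Statistics}, 2010.

\bibitem{ross2012agnostic}
S.~Ross and J.~A. Bagnell.
\newblock Agnostic system identification for model-based reinforcement learning.
\newblock In \emph{International Conference on Machine Learning}, 2012.

\bibitem{shamma1991time}
J.~S. Shamma and M.~A. Dahleh.
\newblock Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization.
\newblock \emph{IEEE Transactions on Automatic Control}, 36(7), 1991.

\bibitem{vanwaarde2020data}
H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel.
\newblock Data informativity: A new perspective on data-driven analysis and control.
\newblock \emph{IEEE Transactions on Automatic Control}, 65(11), 2020.

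\bibitem{wang2019system}
Y.-S. Wang, N.~Matni, and J.~C. Doyle.
\newblock A system-level approach to controller synthesis.
\newblock \emph{IEEE Transactions on Automatic Control}, 64(10), 2019.

\bibitem{yu2023online}
J.~Yu, D.~Ho, and A.~Wierman.
\newblock Online adversarial stabilization of unknown networked systems.
\newblock \emph{Proceedings of the ACM on Measurement and Analysis of Computing Systems}, 7(1), 2023.

\bibitem{zhang2024learning}
Z.~Zhang, Y.~Nakahira, and G.~Qu.
\newblock Learning to stabilize unknown LTI systems on a single trajectory under stochastic noise.
\newblock \emph{arXiv:2406.00234}, 2024.

\end{thebibliography}
\end{small}
\end{document}
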